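# Infinitely Many-Armed Bandits with Several Budget Constraints and an Unknown Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider budgeted bandits whose arms are drawn from an infinite reservoir. Li and Xia (2017) bounded the regret when there is one resource, the expected costs are bounded away from zero, and near-optimal arms follow a power law with a known exponent $\beta$. We remove all of these restrictions. Our algorithm, RCB-L, handles any fixed number of resources and needs no information about the reservoir. For every tail satisfying a two-sided doubling condition, its regret is within a constant factor of the minimax regret of a player who knows the tail. For power laws and budget $B$, the regret has order $\sqrt B$ if $\beta<1$, $\sqrt{B\log B\log\log B}$ if $\beta=1$, and $B^{\beta/(1+\beta)}$ if $\beta>1$. A variant has the same guarantee when $B$ is unknown.

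## 1 Introduction

In a multi-armed bandit (MAB), a player learns which actions are profitable by trying them. In a budgeted MAB, each trial also has a random cost, and play ends when the budget is spent (Ding et al. 2013; Cayci, Eryilmaz, and Srikant 2020). Bandits with knapsacks allow several resources (Badanidiyuru, Kleinberg, and Slivkins 2013). A good policy must then mix arms with complementary costs. The guarantees for these models deteriorate as the number of arms grows.

Berry et al. (1997) introduced bandits with an infinite reservoir of arms. When a new arm is $\epsilon$-optimal with probability of order $\epsilon^\beta$, Wang, Audibert, and Munos (2009) obtain regret $T^{\max\{1/2,\,\beta/(1+\beta)\}}$ in $T$ rounds, up to logarithmic factors. Later subsampling methods also use $\beta$ and lose such factors (Bayati et al. 2020; Suk and Kim 2025). Bonald and Proutière (2013) and Chan and Hu (2018) study exact constants when the best mean equals the largest possible reward.

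Less is known when the tail is unknown. Carpentier and Valko (2015) estimate $\beta$ for simple regret and note that the estimate can also tune cumulative-regret algorithms. This relies on a single exponent holding across scales. Pilliat (2025) adapts to general reservoirs, but measures only the quality of a recommended arm. For cumulative regret, adaptation to all reservoirs is impossible (Zhu and Nowak 2020; de Heide et al. 2021).

The closest work is that of Li and Xia (2017), who combine an infinite reservoir with one budget. Their main theorem, on the algorithm RCB-I, compares with ours as follows.

| | Li and Xia (2017) | This paper |
|---|---|---|
| Resources | one | any fixed number |
| Tail | power law, $\beta$ known | any doubling tail, unknown |
| Expected costs | at least $\lambda>0$ | any nonzero vector |
| Regret, $0<\beta<1$ | $\sqrt B\log B$ | $\sqrt B$ |
| Regret, $\beta=1$ | $\sqrt B(\log B)^2$ | $\sqrt{B\log B\log\log B}$ |
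| Regret, $\beta>1$ | $B^{\beta/(1+\beta)}\log B$ | $B^{\beta/(1+\beta)}$ |

Our contribution has two parts.

**Algorithm:** We learn the tail one quantile at a time, by comparing the earnings of a smaller and a larger sample of arms. Early comparisons are cheap, so they are repeated many times. Late comparisons are expensive, so they are repeated less and their results are clipped. The estimates determine both the number of arms and the confidence widths (Section 3).

**Theoretical analysis:** We show that the multiplicative error of the whole estimated tail has bounded moments of every order. Learning the tail therefore costs only a constant factor. With several resources there is no single best arm, so we prove that a random sample contains a good arm for every vector of resource prices at once. A matching lower bound completes the analysis (Section 4). To our knowledge, these are the first optimal regret bounds for a reservoir with several budgets, and the first constant-factor adaptation to general doubling tails, even with one budget.

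## 2 Problem Formulation

There are $d\ge1$ resources, each with budget $B$. Unequal budgets reduce to this case by rescaling. An *arm* is the law of a reward in $[0,1]$ and a cost vector in $[0,1]^d$, which may be dependent. Its mean is $(u^r,u^c)$, with $u^c\ne0$. Arms are drawn independently from a reservoir, and pulls are independent given the arms.

In each round the player pulls a new arm or an old one and observes the outcome. The reward counts if the cumulative cost, including that round, is at most $B$ in every coordinate. Let $R^*$ be the supremum of the expected counted reward over strategies that know the law of every arm. The regret $\mathcal R^{\rm alg}$ is $R^*$ minus the expected counted reward of the algorithm.

Let $\mathcal P$ be the probability simplex in $\mathbb R^d$, whose elements we call *prices*. Given a number $\rho^*$, the gap of an arm at price $p$ is
$$\Delta(p)=\frac{\rho^*\,p\cdot u^c-u^r}{\|u^c\|_1}.$$
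For $d=1$ this is the usual ratio gap $\rho^*-u^r/u^c$.

**Assumption 1.** There are an integer $\kappa\ge2$, a number $\rho^*\in(0,\kappa]$, a price $p^*$, and a *profile* $1=\gamma_0\ge\gamma_1\ge\cdots$ such that, for all $j\ge0$ and $p\in\mathcal P$,
$$\gamma_{j+1}\ge\gamma_j/\kappa,\qquad \gamma_{j+\kappa}\le\gamma_j/2,\tag{1}$$
$$\mathbb P\{\Delta(p)<\gamma_j\}\ge 2^{-j}/\kappa,\qquad \mathbb P\{\Delta(p^*)\le\gamma_j\}\le\kappa 2^{-j}.\tag{2}$$

Thus $\gamma_j$ is roughly the best gap among $2^j$ arms, and (1) is the doubling condition. Write $\Delta^*=\Delta(p^*)$. By (2), $\Delta^*>0$ almost surely. The player knows none of $\kappa,\rho^*,p^*,\gamma$. The assumption covers the following cases.

- *The setting of Li and Xia.* Here $d=1$ and $c_1\epsilon^\beta\le\mathbb P\{\Delta<\epsilon\}\le\mathbb P\{\Delta\le\epsilon\}\le c_2\epsilon^\beta$ on $[0,\rho^*]$, with $\beta>0$. Take $\gamma_j=2^{-j/\beta}$. Since $c_1(\rho^*)^\beta\le1\le c_2(\rho^*)^\beta$, we can choose $\kappa$ as a function of $c_1,c_2,\beta$ alone.
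- *Other tails.* Logarithmic corrections to a power law are allowed. So are tails whose local exponent oscillates forever between two positive values.
- *Several resources.* Let $(u^r,u^c)$ be uniform on a closed ball in $(0,1)^{d+1}$, and let $\rho^*$ be the maximum of $u^r/\|u^c\|_\infty$ on it. The minimax theorem gives $p^*$ with $\Delta(p^*)\ge0$ on the ball, while the maximizer has $\Delta(p)\le0$ for every $p$. The volume of a spherical cap then gives (2) with $\gamma_j=2^{-2j/(d+2)}$.

We now define the rate. For $\epsilon_0\ge\dots\ge\epsilon_j>0$, let
$$H_j(\epsilon)=\min\Big\{\sum_{i=0}^j\frac{2^{j-i}}{\epsilon_i}\log\frac e{\pi_i}\ :\ \pi_i>0,\ \sum_{i=0}^j\pi_i\le1\Big\}.\tag{3}$$
The minimizer is the probability vector $\pi_i\propto2^{-i}/\epsilon_i$. This allocation of error probabilities is the gap-entropy idea of Chen and Li (2016). Put
$$H_j=H_j(\gamma),\qquad T_j=H_j/\gamma_j,\qquad \Psi(B)=\min_{j\ge0}\{B\gamma_j+H_j\}.$$
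The first term in $\Psi$ is the loss from using only $2^j$ arms. The second is the cost of learning about them.

## 3 Algorithms

All pulls are grouped into *blocks*. A block pulls one arm until its accumulated reward and costs sum to at least $1$. Its outcome is the total reward and cost $(R,Z)\in[0,2]^{d+1}$. Blocks put cheap and expensive arms on one scale, which removes the need for a lower bound on costs.

**Algorithm for Finite-arm Case.** The subroutine RCB-P combines a ratio confidence bound with prices, as in the primal–dual method of Badanidiyuru, Kleinberg, and Slivkins (2013). Given $\epsilon_0\ge\dots\ge\epsilon_j$ and the minimizer $\pi$ in (3), set
$$n_i=\Big\lceil\frac2{\epsilon_i^2}\log\frac{4(d+1)}{\pi_i}\Big\rceil,\qquad w_n=\min\{\epsilon_i:n_i\le n\},$$
with $\min\emptyset=\infty$. If arm $a$ has played $n$ blocks with averages $(\bar R_a,\bar Z_a)$, its index is
$$D_a(p)=\frac{\bar R_a+w_n}{p\cdot\bar Z_a-w_n}.$$
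The index is $+\infty$ if $n=0$ or the denominator is not positive. As in Wang, Audibert, and Munos (2009) and de Heide et al. (2021), the confidence bounds of each arm need only hold with constant probability.

> **Algorithm 1: RCB-P$(k,T,\epsilon)$**
> 1. Draw $2^k$ new arms, and let $p_1$ be uniform.
> 2. For $t=1,\dots,T$, play a block of an arm $I_t$ maximizing $D_a(p_t)$ and observe $(R_t,Z_t)$. Let $p_{t+1}$ be the Euclidean projection of $p_t+Z_t/\sqrt{dT}$ onto $\mathcal P$.
> 3. Return the score $\hat\rho=\sum_tR_t\big/\max\{1,\|\sum_tZ_t\|_\infty\}$.

**Algorithm for Infinite-arm Case.** A long run on $2^j$ arms falls short of $\rho^*$ by about $\gamma_j$. A run on many more arms falls short by much less. The difference of their scores therefore estimates $\gamma_j$, and hence $\gamma_{j+1}$, without knowledge of $\rho^*$ or $p^*$.

> **Algorithm 2: EPOCH$(T)$, for an integer $T\ge2$**
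> 1. Set $j=0$ and $\hat\gamma_0=1$. Write $\hat\gamma=(\hat\gamma_0,\dots,\hat\gamma_j)$ and $\hat T_j=H_j(\hat\gamma)/\hat\gamma_j$.
> 2. While $\hat T_j<T$, perform stage $j$:
>    - Set the *slack* $\ell=\lceil\log_2(T/\hat T_j)\rceil$ and $T'=\lceil\ell^4\hat T_j\rceil$.
>    - Make $2\ell^2+1$ *small* runs RCB-P$(j,T',\hat\gamma/\ell)$.
>    - Make $2\ell^2+1$ *large* runs RCB-P$(j+\lceil\log_2\ell\rceil,T',\hat\gamma/\ell)$.
>    - Let $\delta$ be the median large score minus the median small score.
>    - Set $\hat\gamma_{j+1}=\min\{\hat\gamma_j,\max\{\delta,\hat\gamma_j/\ell\}\}$, and increase $j$ by one.
> 3. Run RCB-P$(j,T,\hat\gamma)$.

Our algorithm **RCB-L** (RCB with a Learned profile) repeats EPOCH$(\lceil B\rceil)$ until a budget is exceeded.

## 4 Theoretical Analysis

Positive constants $c,C$ depend only on $\kappa$ and $d$, and may change from line to line. Standard tools are stated in Appendix A. For the analysis we let the algorithm continue after a budget is exceeded. Stopping times refer to the filtration generated by all arm laws and the observed blocks.

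By Wald's identity, the mean block outcome $(m^r,m^c)$ of an arm is a positive multiple of $(u^r,u^c)$. Moreover $m^r+\|m^c\|_1\ge1$, and $\Delta^*>0$ gives $m^r\le\kappa\|m^c\|_1$. Hence
$$g(p):=\rho^*p\cdot m^c-m^r=\|m^c\|_1\Delta(p),\qquad \|m^c\|_1\ge\frac1{1+\kappa}.\tag{4}$$
The *loss* of a set of blocks is $\mathcal L=\rho^*\|\sum_t Z_t\|_\infty-\sum_t R_t$. It is subadditive over disjoint sets. The *distortion* of $(\hat\gamma_0,\dots,\hat\gamma_j)$ is $\max_{i\le j}\max\{\hat\gamma_i/\gamma_i,\gamma_i/\hat\gamma_i\}$.

The following elementary lemma is proved in Appendix C.1.

**Lemma 1.**

(a) For any nonincreasing positive $\hat\gamma$, we have $H_{j+1}(\hat\gamma)\ge2H_j(\hat\gamma)$. If its distortion is at most $\theta$, then $H_j(\hat\gamma)/H_j\in[\theta^{-1},\theta]$ and $\hat T_j/T_j\in[\theta^{-2},\theta^2]$.

(b) $H_{j+1}\le4\kappa H_j$ and $\sqrt{T_j}\le H_j\le\Psi(T_j)\le2H_j$.

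(c) There is $b=b(\kappa)>0$ such that $cy^b\Psi(x)\le\Psi(xy)\le Cy^{1-b}\Psi(x)$ for all $x,y\ge1$.

### 4.1 Upper Bound of $\mathcal R^{\text{RCB-L}}$

**Theorem 1.** *Under Assumption 1, for every $B\ge2$,*
$$\mathcal R^{\text{RCB-L}}\le C\,\Psi(B),$$
*where $C$ depends only on $\kappa$ and $d$.*

The proof has three steps. We bound the loss of RCB-P for a given distortion, then control the distortion, and then add up the losses.

**(S1): Loss of one run.**

**Lemma 2.** *Let $1=\hat\gamma_0\ge\dots\ge\hat\gamma_j$ have distortion at most $\theta$, and let $\epsilon=\hat\gamma/\ell$ with $\ell\ge1$. For any stopping time $\sigma\le T$, the loss of the first $\sigma$ blocks of RCB-P$(k,T,\epsilon)$ satisfies*
$$\mathbb E\mathcal L\le C\big[\sqrt T+T\gamma_k+T\theta\gamma_j/\ell+2^{k-j}\ell^2\theta^CH_j\big].\tag{5}$$

**(S1-1): Lower bound the chosen index.** Generate an infinite sequence of blocks for each arm in advance. Let $\xi_{a,n}$ be the sup-norm error of the average of the first $n$ blocks of arm $a$. Call the arm *reliable* if $\xi_{a,n}\le w_n$ for all $n\ge1$. Given its law, Fact A.1 shows that an arm is unreliable with probability at most
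$$\sum_i2(d+1)e^{-n_i\epsilon_i^2/2}\le\tfrac12.$$

Let $\Gamma$ be the least $x\in[0,\rho^*]$ such that, for every $p$, some reliable arm has $m^r\ge(\rho^*-x)\,p\cdot m^c$. Set $\Gamma=\rho^*$ if no arm is reliable. In either case $D_{I_t}(p_t)\ge\rho^*-\Gamma$ for all $t$. Appendix C.2 proves
$$\mathbb E\Gamma\le C\gamma_k.\tag{6}$$

**(S1-2): Decompose the loss.** Suppose $a=I_t$ has already played $n\ge n_0$ blocks. The index bound gives $\bar R_a+w_n\ge(\rho^*-\Gamma)(p_t\cdot\bar Z_a-w_n)$, which also holds when the denominator is not positive. Therefore
$$g_a(p_t)\le2\Gamma+(1+\kappa)(w_n+\xi_{a,n}).$$
For $n<n_0$ we use $g_a(p_t)\le2\kappa$.

Fact A.2, applied to the vertices of $\mathcal P$, gives
$$\Big\|\sum_{t\le\sigma}Z_t\Big\|_\infty\le\sum_{t\le\sigma}p_t\cdot Z_t+3\sqrt{dT}.$$
Let $N_a$ count the blocks of arm $a$ up to $\sigma$. By optional stopping,
$$\mathbb E\mathcal L\le C\big[\sqrt T+T\,\mathbb E\Gamma+2^kn_0\big]+(1+\kappa)\,\mathbb E\sum_a\sum_{n_0\le n<N_a}(w_n+\xi_{a,n}).\tag{7}$$
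In the other direction, $\|\sum Z_t\|_\infty\ge\sum p^*\cdot Z_t$ and (4) give
$$\mathbb E\mathcal L\ge\frac1{1+\kappa}\,\mathbb E\sum_aN_a\Delta_a^*.\tag{8}$$

We subtract (8) from twice (7), following the self-bounding technique of Zimmert and Seldin (2021). With $\zeta=1/(4(1+\kappa)^2)$, the summands become $2(1+\kappa)(w_n+\xi_{a,n}-2\zeta\Delta_a^*)$. Put $y_a=\epsilon_j+\zeta\Delta_a^*$. Then
$$w_n+\xi_{a,n}-2\zeta\Delta_a^*\le2\epsilon_j+(w_n-y_a)_++(\xi_{a,n}-y_a)_+.$$
Since the arms are identically distributed,
$$\mathbb E\mathcal L\le C\big[\sqrt T+T(\gamma_k+\epsilon_j)+2^k(n_0+U_1+U_2)\big],\tag{9}$$
where $U_1=\sum_{n\ge n_0}\mathbb E(w_n-y_1)_+$ and $U_2=\sum_{n\ge1}\mathbb E(\xi_{1,n}-y_1)_+$.

**(S1-3): Bound the cost per arm.** First, for $x\ge1$,
$$\mathbb P\{\Delta^*\le x\gamma_i\}\le Cx^\kappa2^{-i}.\tag{10}$$
To see this, let $r=\kappa\lceil\log_2x\rceil$. If $i\ge r$, then $x\gamma_i\le\gamma_{i-r}$ and (2) applies. Otherwise the right side is at least one.

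An integer $n\ge n_0$ contributes to $U_1$ only if $w_n>\epsilon_j$. The largest $i$ with $n_i\le n$ then satisfies $i<j$, $w_n=\epsilon_i$ and $n<n_{i+1}$. We also have $n_i\le C\epsilon_i^{-2}\log(e/\pi_i)$, $\epsilon_i\le\theta\gamma_i$ and $\epsilon_i\le\kappa\theta^2\epsilon_{i+1}$. With (10), these give
$$U_1\le\sum_{i<j}n_{i+1}\epsilon_i\,\mathbb P\{\Delta^*\le\epsilon_i/\zeta\}\le C\theta^{\kappa+2}2^{-j}H_j(\epsilon).$$
Since $\epsilon_0=1/\ell$, the term $i=0$ of (3) gives $n_0\le C\ell\,2^{-j}H_j(\epsilon)$. In both bounds, $H_j(\epsilon)\le\ell\theta H_j$.

Given the arm, Fact A.1 bounds the sum defining $U_2$ by
$$\int_{y_1}^\infty2(d+1)\sum_{n\ge1}e^{-nx^2/2}\,dx\le\frac{4(d+1)}{y_1}.$$
Splitting the range of $\Delta^*$ at $\gamma_0,\dots,\gamma_j$ and using (2),
$$U_2\le C\Big[1+\sum_{i<j}\frac{2^{-i}}{\gamma_{i+1}}+\frac{2^{-j}}{\epsilon_j}\Big]\le C\ell\theta\,2^{-j}H_j.$$
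Substituting into (9) proves Lemma 2. ∎

**(S2): Accuracy of the learned profile.**

**Lemma 3.** *Let $\theta$ be the distortion of the final vector $\hat\gamma$ in EPOCH$(T)$. For every $q>0$, $\mathbb E\theta^q$ is bounded by a constant depending only on $q,\kappa,d$.*

**(S2-1): One stage.** We claim that there are constants $\theta_0,\ell_0$ with the following property. If a stage starts with distortion at most $\theta_0$ and has slack $\ell\ge\ell_0$, then it ends with distortion at most $\theta_0$, except with conditional probability $2e^{-\ell^2/4}$.

Fix $\theta_0\ge1$ for now. Below, $o(\cdot)$ refers to $\ell\to\infty$ and is uniform in $j$, $T$ and the reservoir. The constants $C,c',C'$ do not depend on $\theta_0$.

Consider one run of stage $j$. By Lemma 1,
$$T'\ge\ell^4T_j/\theta_0^2\ge\ell^4/(\theta_0\gamma_j)^2.$$
Also $2^{k-j}\le2\ell$. Thus $\sqrt{T'}=o(T'\gamma_j)$, and (5) gives $\mathbb E\mathcal L\le T'(C\gamma_k+o(\gamma_j))$. On the other hand,
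$$\mathcal L\ge\sum_tg_{I_t}(p^*)+M,\qquad M=\sum_t\big(\rho^*p^*\cdot Z_t-R_t-g_{I_t}(p^*)\big).\tag{11}$$
The first sum is nonnegative. The second has bounded martingale increments, so $\mathbb E|M|\le C\sqrt{T'}$. Hence
$$\mathbb E|\mathcal L|\le\mathbb E\mathcal L+2\mathbb E|M|\le T'\big(C\gamma_k+o(\gamma_j)\big).\tag{12}$$
Let $V=\|\sum_tZ_t\|_\infty\le2T'$. Apply Chebyshev's inequality to the martingale $\sum_t(\|Z_t\|_1-\|m^c_{I_t}\|_1)$ and use (4). With probability $1-o(1)$,
$$V\ge\frac{T'}{2d(1+\kappa)}\ge1,\qquad\text{and then}\qquad\rho^*-\hat\rho=\mathcal L/V.\tag{13}$$

*Small runs.* Let $r=\lceil\log_2(16\kappa)\rceil$. By (2), with probability at least $15/16$, all $2^j$ arms have $\Delta^*>\gamma_{j+r}\ge\kappa^{-r}\gamma_j$. On this event, (4) and (11) give $\mathcal L\ge cT'\gamma_j$, outside a further event of probability $o(1)$. By (12) and Markov's inequality, $\mathcal L\le CT'\gamma_j$ with probability at least $15/16$ once $\ell$ is large. With (13), we obtain
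$$c'\gamma_j\le\rho^*-\hat\rho\le C'\gamma_j$$
with probability at least $7/8-o(1)$.

*Large runs.* Here $\gamma_k=o(\gamma_j)$ by (1). So (12) and (13) give $|\rho^*-\hat\rho|\le c'\gamma_j/2$ with probability $1-o(1)$.

Now choose $\theta_0=\max\{1,\,2/c',\,\kappa(C'+c')\}$. Then choose $\ell_0\ge\kappa$ so that both probabilities are at least $3/4$ for $\ell\ge\ell_0$. The runs are conditionally independent. By Hoeffding's inequality, each median obeys the corresponding bound except with probability $e^{-\ell^2/4}$. When both do,
$$\gamma_{j+1}/\theta_0\le c'\gamma_j/2\le\delta\le(C'+c')\gamma_j\le\theta_0\gamma_{j+1}.$$
Clipping preserves the outer bounds, because $\hat\gamma_j\ge\gamma_{j+1}/\theta_0$ and $\hat\gamma_j/\ell\le\theta_0\gamma_{j+1}$. This proves the claim.

**(S2-2): All stages.** By Lemma 1(a), $\hat T_{j+1}\ge2\hat T_j$. The slacks are therefore strictly decreasing positive integers.

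Suppose the distortion first exceeds $\theta_0$ in a stage with slack $s$. At most one stage has that slack, so for $s\ge\ell_0$ this has probability at most $2e^{-s^2/4}$. At most $s$ stages remain, counting the current one. Each multiplies the ratio $\hat\gamma_j/\gamma_j$ by a factor in $[1/s,\kappa]$. Thus $\theta\le\theta_0(\kappa s)^s$, and
$$\mathbb E\theta^q\le\theta_0^q\Big[(\kappa\ell_0)^{q\ell_0}+\sum_{s\ge\ell_0}2e^{-s^2/4}(\kappa s)^{qs}\Big]<\infty.\qquad∎$$

**(S3): Bound the regret.**

**Lemma 4.** *The loss of EPOCH$(T)$, stopped at any stopping time, has expectation at most $C\Psi(T)$.*

Let $\theta$ be the final distortion of the unstopped epoch. It dominates all earlier distortions. We apply Lemma 2 to each run, conditionally on the past.

In stage $j$ we have $T'\le2\ell^4\theta^2T_j$. By Lemma 1(b), the right side of (5) is at most $C\ell^4\theta^CH_j$. Since $\hat T_j\le2^{1-\ell}T$, Lemma 1 also gives
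$$H_j\le\Psi(T_j)\le\theta^2\Psi(\hat T_j)\le C\theta^22^{-b\ell}\Psi(T).\tag{14}$$
A stage has $O(\ell^2)$ runs, and the slacks are distinct. The bounds for all stages therefore sum to at most
$$C\theta^C\Psi(T)\sum_{\ell\ge1}\ell^62^{-b\ell}\le C\theta^C\Psi(T).$$

The final run has some level $J\ge1$ with $T\le\hat T_J\le\theta^2T_J$. Its bound is at most $C\theta^CH_J\le C\theta^CH_{J-1}$, and (14) applies to $H_{J-1}$. Subadditivity and Lemma 3 now prove Lemma 4. ∎

To finish, let $\tau$ be the block in which a budget is first exceeded. The total cost through block $\tau$ has $\ell_1$-norm at most $d(B+2)$. By (4),
$$\mathbb E\tau\le(1+\kappa)d(B+2)\le CB.\tag{15}$$
All rewards before block $\tau$ count, and $B\le\|\sum_{t\le\tau}Z_t\|_\infty$. Appendix B shows that $R^*\le\rho^*(B+1)$. Hence
$$\mathcal R\le\kappa+2+\mathbb E[\text{loss of blocks }1,\dots,\tau].\tag{16}$$
Split this loss over epochs. The absolute values of the parts sum to at most $C\tau$, so sum and expectation can be interchanged. Each epoch has at least $T=\lceil B\rceil$ blocks, so the expected number of epochs begun by block $\tau$ is at most $1+\mathbb E\tau/T\le C$. Given the past, each contributes at most $C\Psi(T)\le2C\Psi(B)$ by Lemma 4. This proves Theorem 1. ∎

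### 4.2 Lower Bound of Any Algorithm

Fix $d$ and a profile satisfying (1). Define a Bernoulli reservoir as follows. An arm has *level* $i\ge0$ with probability $2^{-i-1}$, and its reward is then Bernoulli with mean $1/2-\gamma_i/4$. Its cost is $0$ or $(1,\dots,1)$, according to an independent fair coin.

With $\rho^*=1$, a level-$i$ arm has $\Delta(p)=\gamma_i/(2d)$ for all $p$. So Assumption 1 holds with the same profile and with $2^{\kappa\lceil\log_2(4d)\rceil}$ in place of $\kappa$.

**Theorem 2.** *On this reservoir, every algorithm has regret at least $c\,\Psi(B)$ for all $B\ge1$, even if it knows the reservoir and $B$.*

The entropy part of the proof follows the approach of Chen, Li, and Qiao (2017). Aronow, Kallus, and Lopatto (2026) likewise compare the sample count of one arm across gap scales.

**(S1): Change of measure.** Let $T=\lfloor B\rfloor$. The first $T$ rounds always count, and the number of counted rounds has the same law under every strategy. A strategy that knows the arms can earn arbitrarily close to $1/2$ per round. Therefore $\mathcal R\ge Q/4$, where $Q$ is the expected sum of $\gamma_{\rm level}$ over the first $T$ pulls. It suffices to prove $\Psi(T)\le CQ$.

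Number the arms in order of first use. Let $N_a$ count the pulls of arm $a$ in the first $T$ rounds. Define
$$\mu_i(A)=\sum_{a\le T}\mathbb P\{N_a\in A\mid a\text{ has level }i\},\qquad f_i(n)=\mu_i((n,\infty)),$$
$$S_i(n)=\sum_{0\le n'<n}f_i(n'),\qquad S_i=S_i(\infty).$$
Then
$$T=\sum_i2^{-i-1}S_i,\qquad Q=\sum_i2^{-i-1}\gamma_iS_i.\tag{17}$$

Let $\phi(u,v)=u\log(u/v)-u+v$. It satisfies $\phi(u,v)\ge(\sqrt u-\sqrt v)^2$, and the binary relative entropy equals $\phi(u,v)+\phi(1-u,1-v)$. The divergence between rewards of levels $i$ and $h$ is at most $\gamma_{\min(i,h)}^2$.

Given all other randomness, $N_a$ is a stopping time for the rewards of arm $a$. Apply Fact A.4 at times $N_a$ and $\min(N_a,n)$, and sum over $a$ using the log-sum inequality. This gives
$$\phi(\mu_i(A),\mu_h(A))\le\gamma^2_{\min(i,h)}S_i,\qquad \phi(f_i(n),f_h(n))\le\gamma_{\min(i,h)}^2S_i(n).\tag{18}$$
For $i\le h$, it follows that $f_h(n)\le2f_i(n)+2\gamma_i^2S_i$. Summing this inequality, we obtain
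$$f_h(n)\le S_h(n)/n\le4\gamma_i^2S_i\qquad\text{for integers }n\ge\gamma_i^{-2}.\tag{19}$$

**(S2): Good arms must be kept for a long time.** Let $j$ be the least index with $\gamma_j\le2Q/T$. If $j<5$, then $\Psi(T)\le2T\le CQ$ and we are done. Otherwise put $J=j-5$ and $q=2^{j-2}$.

By (17), $\sum_{i<j}2^{-i-1}S_i\le T/2$. Hence $S_J\le2^JT$, and some level $h\ge j$ has $S_h\ge2qT$. Let $n^*=\lceil\gamma_J^{-2}\rceil$. By (19), $S_h(n^*)\le8S_J\le qT$. Since $S_h\le S_h(n^*)+Tf_h(n^*)$, we conclude that
$$f_h(n)\ge q\qquad\text{for }n\le n^*.\tag{20}$$
For $i\le J$, define $s_i=\gamma_i^2S_i/q$. By (19) and (20), $s_i\ge1/4$.

**(S3): Few levels can be cheap.** Fix an integer $m\ge1$ and let $I=\{i\le J:s_i\le m\}$. We show that $|I|\le e^{Cm}$.

Suppose $I$ is nonempty, and put $n^\circ=\lceil\gamma_{\min I}^{-2}\rceil$. By (19),
$$f_h(n)\le S_h(n)/n\le4mq\qquad\text{for }n\ge n^\circ.\tag{21}$$
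For $i\in I$, let
$$n_i^-=\lfloor1/(16m\gamma_i^2)\rfloor,\qquad n_i^+=\lceil8m/\gamma_i^2\rceil,\qquad A_i=(n_i^-,n_i^+].$$
By (1), $n_i^-\ge n^\circ$ for all but $C\log(2m)$ indices of $I$. For each remaining index, (18) and (21) give
$$\Big(\sqrt{f_h(n_i^-)}-\sqrt{f_i(n_i^-)}\Big)^2\le\gamma_i^2S_h(n_i^-)\le q/4.$$
As $n_i^-\le n^*$, (20) yields $f_i(n_i^-)\ge q/4$. Also $f_i(n_i^+)\le S_i/n_i^+\le q/8$. Hence $\mu_i(A_i)\ge q/8$. Since $\phi(\mu_i(A_i),\mu_h(A_i))\le mq$ by (18),
$$\mu_h(A_i)\ge\tfrac q8\,e^{-1-8m}.$$

These sets $A_i$ lie in $(n^\circ,\infty)$, which has $\mu_h$-mass at most $4mq$. An integer $n\in A_i$ satisfies $1/(16m)\le n\gamma_i^2\le9m$, so by (1) it belongs to at most $C\log(2m)$ of them. Therefore
$$|I|\le C\log(2m)\,(1+32me^{1+8m})\le e^{Cm}.$$

If $s_i\in(m-1,m]$, then $s_i\ge m/4$. So for a large constant $C''$, the weights $\pi_i=e^{-C''s_i}$ sum to at most one. Using them in (3),
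$$H_J\le\sum_{i\le J}\frac{2^{J-i}}{\gamma_i}(1+C''s_i)\le(4+C'')\frac{2^J}q\sum_{i\le J}2^{-i}\gamma_iS_i\le CQ.$$
Finally, $T\gamma_J\le\kappa^5T\gamma_j\le CQ$. Thus $\Psi(T)\le CQ$. ∎

### 4.3 Discussions

(1) For $\gamma_j=2^{-j/\beta}$ with $\beta\ne1$, the minimizer in (3) is geometric and has bounded entropy. So $H_j\asymp\max\{2^j,2^{j/\beta}\}$. For $\beta=1$ it is uniform, and $H_j=2^j(j+1)\log(e(j+1))$. Minimizing over $j$ gives, for $B\ge16$,
$$\Psi(B)\asymp\begin{cases}\sqrt B&\beta<1,\\ \sqrt{B\log B\log\log B}&\beta=1,\\ B^{\beta/(1+\beta)}&\beta>1.\end{cases}$$
Theorem 1 therefore improves the main theorem of Li and Xia for every $\beta>0$, with a constant that does not involve $\lambda$. Theorem 2 answers their question about the lower bound for $\beta<1$. For unit costs, a $\sqrt B$ lower bound already follows from the simple-regret bound of Carpentier and Valko (2015).

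(2) Neither additional resources nor ignorance of the profile changes the order of the minimax regret. This is consistent with the impossibility results cited in Section 1. Those use a positive proportion of exactly optimal arms, which Assumption 1 excludes.

(3) Optimality here is minimax over reservoirs with a given profile. A particular reservoir can be easier, for instance when its best arms are nearly noiseless. We have not optimized the dependence on $\kappa$ and $d$.

## 5 Extension to Any Budgets

RCB-L uses $B$ only to set the length of an epoch. Doubling the length removes this input.

> **Algorithm 3: RCB-LA**
>
> For $s=1,2,\dots$, run EPOCH$(2^s)$, until a budget is exceeded.

**Theorem 3.** *Under Assumption 1, $\mathcal R^{\text{RCB-LA}}\le C\,\Psi(B)$ for every $B\ge2$, where $C$ depends only on $\kappa$ and $d$.*

*Proof.* Inequalities (15) and (16) still hold. Epoch $s\ge2$ is preceded by at least $2^{s-1}$ blocks. By Markov's inequality, epoch $s$ begins by block $\tau$ with probability at most $\min\{1,CB2^{-s}\}$. Lemma 4 gives
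$$\mathcal R^{\text{RCB-LA}}\le C+C\sum_{2^s\le B}\Psi(2^s)+CB\sum_{2^s>B}2^{-s}\Psi(2^s).$$
By Lemma 1(c), each of the last two terms is at most $C\Psi(B)$ times a convergent geometric series. ∎

## 6 Conclusion and Future Work

One algorithm, given neither the budget nor any description of the reservoir, attains the minimax order of regret for every doubling profile and every fixed number of resources. Three questions remain: the optimal dependence on $d$ and $\kappa$, simultaneous adaptation to the variance of near-optimal arms, and the optimal rate when the two inequalities in (2) hold with different profiles.

## Notations

| Notation | Meaning |
|---|---|
| $B,\ d$ | budget and number of resources |
| $\rho^*,\ p^*$ | optimal reward per unit of budget, and optimal price |
| $\Delta(p),\ g(p)$ | gap per unit of cost, and gap per block |
| $\gamma,\ \hat\gamma,\ \theta$ | profile, its estimate, and the distortion |
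| $H_j,\ T_j,\ \Psi$ | learning cost, matching horizon, and regret rate |
| $\mathcal L,\ \ell$ | loss of a set of blocks, and slack of a stage |

## References

- Aronow, P. M.; Kallus, N.; and Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2013. Bandits with knapsacks. In *FOCS*.
- Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- Berry, D. A.; Chen, R. W.; Zame, A.; Heath, D. C.; and Shepp, L. A. 1997. Bandit problems with infinitely many arms. *Annals of Statistics*.
- Bonald, T., and Proutière, A. 2013. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In *NIPS*.
- Carpentier, A., and Valko, M. 2015. Simple regret for infinitely many armed bandits. In *ICML*.
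- Cayci, S.; Eryilmaz, A.; and Srikant, R. 2020. Budget-constrained bandits over general cost and reward distributions. arXiv:2003.00365.
- Chan, H. P., and Hu, S. 2018. Infinite arms bandit: Optimality via confidence bounds. arXiv:1805.11793.
- Chen, L., and Li, J. 2016. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *COLT*.
- Chen, L.; Li, J.; and Qiao, M. 2017. Towards instance optimal bounds for best arm identification. In *COLT*.
- de Heide, R.; Cheshire, J.; Ménard, P.; and Carpentier, A. 2021. Bandits with many optimal arms. In *NeurIPS*.
- Ding, W.; Qin, T.; Zhang, X.-D.; and Liu, T.-Y. 2013. Multi-armed bandit with budget constraint and variable costs. In *AAAI*.
- Gärtner, B., and Welzl, E. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*.
- Hayakawa, S.; Lyons, T.; and Oberhauser, H. 2023. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*.
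- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Li, H., and Xia, Y. 2017. Infinitely many-armed bandits with budget constraints. In *AAAI*.
- Pilliat, E. 2025. Adaptive algorithms for infinitely many-armed bandits: A unified framework. arXiv:2510.27319.
- Suk, J., and Kim, J. 2025. Tracking most significant shifts in infinite-armed bandits. arXiv:2502.00108.
- Wang, Y.; Audibert, J.-Y.; and Munos, R. 2009. Algorithms for infinitely many-armed bandits. In *NIPS*.
- Zhu, Y., and Nowak, R. 2020. On regret with multiple best arms. In *NeurIPS*.
- Zimmert, J., and Seldin, Y. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix

### A Preparation

**Fact A.1 (Hoeffding–Ville).** For i.i.d. variables in $[0,2]$ with mean $m$ and running averages $\bar X_n$, and for $x>0$,
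$$\mathbb P\{\exists n\ge N:|\bar X_n-m|\ge x\}\le2e^{-Nx^2/2}.$$
This is the maximal inequality for the supermartingales $\exp(\pm xn(\bar X_n-m)-nx^2/2)$.

**Fact A.2 (Zinkevich 2003).** If $p_{t+1}$ is the projection of $p_t+\eta Z_t$ onto $\mathcal P$, then for every $p\in\mathcal P$ and every $n$,
$$\sum_{t\le n}(p-p_t)\cdot Z_t\le\frac{\|p-p_1\|_2^2}{2\eta}+\frac\eta2\sum_{t\le n}\|Z_t\|_2^2.$$

**Fact A.3 (Helly).** If finitely many convex subsets of $\mathcal P$ have empty intersection, then so does some subfamily of at most $d$ of them.

**Fact A.4 (Change of measure; see Kaufmann, Cappé, and Garivier 2016).** Let $Y_1,Y_2,\dots$ be i.i.d. with law $\nu$ or $\nu'$, and let $W$ be independent of them with a fixed law. Let $N$ be a bounded stopping time for $\sigma(W,Y_1,\dots,Y_n)$, and let the event $A$ be determined at time $N$. Then
$$\mathrm{kl}\big(\mathbb P_\nu(A),\mathbb P_{\nu'}(A)\big)\le\mathrm{KL}(\nu,\nu')\,\mathbb E_\nu N.$$

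### B Bound $R^*$

Fix any strategy, and consider its rounds up to and including the first that exceeds a budget. Whether a round belongs to this set is known before it is played. Almost surely, every arm has $u^r\le\rho^*p^*\cdot u^c$. So the expected reward in these rounds is at most $\rho^*$ times their expected $p^*$-weighted cost. That cost is at most $B+1$, which gives $R^*\le\rho^*(B+1)$.

### C Details for Theorem 1

#### C.1 Proof of Lemma 1

Part (a) follows directly from (3).

For (b), take the minimizer for $H_j$ and split $\pi_j$ equally between the indices $j$ and $j+1$. The terms with $i<j$ double. The last two terms sum to at most $2(2+\kappa)\gamma_j^{-1}\log(e/\pi_j)$. Hence $H_{j+1}\le4\kappa H_j$. Next, $H_j\ge1/\gamma_j$ gives $T_j\le H_j^2$. Finally, $T_j\gamma_i\ge H_j$ for $i\le j$ and $H_i\ge H_j$ for $i\ge j$, so $\Psi(T_j)\ge H_j$. The choice $i=j$ gives $\Psi(T_j)\le2H_j$.

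For (c), note that $T_0=1$ and $2\le T_{j+1}/T_j\le4\kappa^2$. So $\Psi(x)\asymp H_j\asymp x\gamma_j$ for $x\in[T_j,T_{j+1})$. If also $xy\in[T_h,T_{h+1})$, then $h\ge j$ and $h-j\ge\log y/\log(4\kappa^2)-1$. The claim follows from $H_h/H_j\ge2^{h-j}$ and $\gamma_h/\gamma_j\le2^{-\lfloor(h-j)/\kappa\rfloor}$. ∎

#### C.2 Proof of (6)

We use the counting argument of the sampling lemma (Gärtner and Welzl 2001). Hayakawa, Lyons, and Oberhauser (2023) prove a closely related bound for random convex hulls. We first show that
$$\mathbb P\{\Gamma>d\gamma_i\}\le2\exp(-c\,2^{k-i}).\tag{22}$$
We may assume $d\gamma_i<\rho^*$. For a reliable arm $a$, let
$$\mathcal A_a=\{p\in\mathcal P:m_a^r\le(\rho^*-d\gamma_i)\,p\cdot m_a^c\}.$$
For an unreliable arm, let $\mathcal A_a=\mathcal P$. These sets are i.i.d., closed and convex. If their intersection is empty, then $\Gamma\le d\gamma_i$.

Fix $p$, and put $p'=(1-d\gamma_i/\rho^*)p+(\gamma_i/\rho^*)(1,\dots,1)\in\mathcal P$. Then $\Delta(p')<\gamma_i$ holds exactly when $u^r>(\rho^*-d\gamma_i)\,p\cdot u^c$. By (2) and (S1-1),
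$$\mathbb P\{p\notin\mathcal A_a\}\ge q:=2^{-i-1}/\kappa.$$

Among $n+1$ of these sets, call one *pivotal* if the others have a nonempty intersection whose point of least Euclidean norm lies outside it. At most $d$ sets are pivotal, for the following reason.

- If all $n+1$ sets have empty intersection, every pivotal set belongs to the subfamily given by Fact A.3.
- Otherwise, let $x$ be the least-norm point of their intersection. Apply Fact A.3 to the sets together with $\{p\in\mathcal P:\|p\|_2<\|x\|_2\}$. Removing a set outside the resulting subfamily leaves $x$ as the least-norm point, so that set is not pivotal.

By symmetry and independence,
$$q\,\mathbb P\Big\{\bigcap_{a\le n}\mathcal A_a\ne\emptyset\Big\}\le\mathbb P\{\mathcal A_{n+1}\text{ is pivotal}\}\le\frac d{n+1}.$$
So a group of $n=\lceil2d/q\rceil$ sets has empty intersection with probability at least $1/2$. The $2^k$ arms contain $\lfloor2^k/n\rfloor$ disjoint groups, which proves (22).

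If $\Gamma>d\gamma_k$, take the least $i\le k$ with $\Gamma>d\gamma_i$. Then $\Gamma\le\kappa d\gamma_i$, by (1) when $i\ge1$ and by $\Gamma\le\kappa$ when $i=0$. Since $\gamma_i\le\kappa^{k-i}\gamma_k$,
$$\mathbb E\Gamma\le d\gamma_k+2\kappa d\gamma_k\sum_{r\ge0}\kappa^re^{-c2^r}\le C\gamma_k.\qquad∎$$
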